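\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Om}{\overline{\Omega}}

\begin{document}

\title{Sharp Concentration Results for Estimating Phi-Divergence\\ under Power Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $\phi$-divergence between two Lipschitz densities on $\R^d$ that have power law tails and a bounded ratio. For every continuous $\phi$ that is twice continuously differentiable near the ratio bound, we determine the minimax error up to a constant factor. It is an explicit integral of the second differences of $\phi$ over the levels of the density. An estimator built on a data dependent partition attains it with probability $1-\exp(-n^{\kappa})$. We also find how many cells the equal-count estimator of Luo and Mehrotra needs, up to a constant, and how many samples it needs, up to a logarithm.
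\end{abstract}

\section{Introduction}
For probability measures $P\ll Q$ on $\R^d$ with densities $p$ and $q$, write
\[
D_\phi(P\|Q)=\int_{\R^d}\phi\Big(\frac{p(x)}{q(x)}\Big)q(x)\,dx .
\]
The Kullback--Leibler (KL), $\chi^2$, squared Hellinger and total variation (TV) divergences all have this form. They serve as two-sample test statistics and as losses and similarity measures in learning. In each use one needs to know how many observations from $P$ and $Q$ give an error of at most $\varepsilon$ with probability $1-\delta$.

Much is known when regions of low density have little effect. \citet{KKPW} treat smooth densities that are bounded below. \citet{BS} give conditions for efficient estimation that allow unbounded support, and \citet{HM} obtain the parametric rate for a sufficiently smooth ratio $p/q$. On finite alphabets, minimax rates were found by \citet{HJW}, \citet{BZLV} and \citet{JHW}.

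Two papers come closest to our setting, in which low densities matter. \citet{ZL} study the KL divergence under a tail condition and a bound on the Hessians. Their upper and lower bounds differ by a power of $\log n$. \citet{HJWW} find the exact rate for the entropy when the tails decay rapidly and smoothness is measured in $L^r$ with $2\le r<\infty$. For $r=\infty$, which is the usual Lipschitz condition, their bounds also differ by a power of $\log n$.

Divergence estimators on data dependent partitions were shown to be consistent by \citet{WKV} and \citet{SN}. \citet{LM} gave a rate for general $\phi$, using the equal-count partition of \citet{Ges}. They assume Lipschitz densities, a bounded ratio, and tails of order $r^{-\alpha}$. Their theorem prescribes a number of cells $m$ of order at least $\varepsilon^{-\max\{2d(d+1)/\alpha,\,2d\}}$ and a sample size of order at least $m^{d+3+1/d}$.

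We keep their assumptions on $P$ and $Q$ and improve their theorem in two ways. First, we find the best error that any estimator can achieve, with all logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For KL and $\chi^2$, the necessary and sufficient sample size is
\[
n\asymp\varepsilon^{-(d+1)(1+d/\alpha)}\big/\log^{2d+1}(1/\varepsilon).
\]
In general the errors from different levels of the density add up. As $\alpha$ varies, this produces three different rates for the Hellinger distance and five for TV (Table~\ref{tab:rates}). Second, we show that the equal-count estimator itself needs $m\asymp\varepsilon^{-2d-d(d+1)/\alpha}$ cells. Up to a logarithm, it needs $m/\varepsilon$ samples for KL and $\chi^2$, and $m/\varepsilon^2$ for Hellinger and TV (Theorem~\ref{thm:equal}). For example, for $\chi^2$ with $d=1$ and $\alpha=2$, the sample size stated by \citet{LM} is $\varepsilon^{-10}$. Their estimator in fact needs about $\varepsilon^{-4}$ samples, and the optimum is $\varepsilon^{-3}/\log^3(1/\varepsilon)$.

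Several of our tools come from earlier work. Polynomial approximation and its dual, moment matching, are due to \citet{LNS}; see also \citet{CL} and \citet{WY}. Estimating a power of a density by discarding products of fine scales goes back to \citet{KP} and \citet{RLTV}. Bandwidths that shrink with the density appear in \citet{PR}, and a competition between bulk and tail appears in the testing rates of \citet{CC}. For positive polynomial operators like the one in Lemma~\ref{lem:kernel}, see \citet{GGK}.

\section{A Data Dependent Partition Method with Polynomial Correction}
\label{sec:method}
We observe independent i.i.d.\ samples of size $n$ from $P$ and from $Q$.

\begin{assumption}\label{ass}
Fix $c,\alpha,L_1>0$ and $L>1$.
\begin{itemize}
\item[(a)] The function $\phi$ is continuous and not affine on $[0,L]$.
\item[(b)] Each $f\in\{p,q\}$ is $L_1$-Lipschitz and satisfies $\int_{\|x\|>r}f<cr^{-\alpha}$ for all $r>0$.
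\item[(c)] $p\le Lq$.
\end{itemize}
\end{assumption}

Let $\cP$ be the class of pairs $(P,Q)$ satisfying (b) and (c). These densities are bounded by a constant. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,\alpha,c,L_1,L,\phi$. In Sections~\ref{sec:method}--\ref{sec:lower}, $n$ exceeds such a constant. Put
\[
\ell=\log n,\qquad M=(\ell/n)^{1/(d+1)},\qquad \tau=M/\ell^2,\qquad \theta=\frac{\alpha}{\alpha+d},
\]
and, for $a\ge0$,
\[
w(a)=M\Big(\frac{a\vee M}{M}\Big)^{1/(d+2)},\qquad
\rho(a)=\begin{cases}\tau,&a\le\tau,\\ \sqrt{a\tau},&\tau\le a\le M,\\ w(a)/\ell,&a\ge M.\end{cases}
\]
Where $p\approx a$, our cells will have side about $w(a)$, and the estimator will resolve the value of $p$ to within about $\rho(a)$.

\begin{definition}
Let $\sigma_\eta(t)=\rho(\eta t)/\eta$ and $\Delta_h^2\phi(t)=\phi(t)-2\phi(t+h)+\phi(t+2h)$. Define
\[
\Omega(\eta)=\sup\big\{|\Delta_h^2\phi(t)|:\ 0\le t\le t+2h\le L,\ h\le\sigma_\eta(t)\big\},\qquad
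r_n=\int_0^1\Omega(\eta)\,\eta^{\theta-1}\,d\eta .
\]
\end{definition}

The functions $w$ and $\rho$ are nondecreasing, while $w(a)/\sqrt a$ and $\rho(a)/\sqrt a$ are nonincreasing. Hence $\sigma_\eta(t)$ is nondecreasing in $t$, $\sigma_\eta(t)^2/t$ is nonincreasing in $t$, and $\eta\sigma_\eta(t)^2$ is nonincreasing in $\eta$. Also
\begin{equation}\label{eq:sigma}
\sigma_\eta(t)\le\max\{\tau/\eta,\sqrt{t\tau/\eta}\},\qquad \sigma_\eta(t+\sigma_\eta(t))\le\sqrt2\,\sigma_\eta(t).
\end{equation}
Since $\phi$ is not affine, $\Omega(\eta)\asymp1$ for $\eta\le\tau$. The function $\Om(\eta)=\Omega(\eta)+\min\{1,\tau/\eta\}$ is nonincreasing, and it follows that
\begin{equation}\label{eq:rn}
\tau^\theta\lesssim r_n,\qquad \int_0^1\Om(\eta)\eta^{\theta-1}d\eta\lesssim r_n,\qquad \Om(\eta)\lesssim r_n\eta^{-\theta}\quad(\eta\le1).
\end{equation}

\begin{table}[ht]
\centering
\caption{The order of $r_n$. Here $\tau=n^{-1/(d+1)}(\log n)^{-(2d+1)/(d+1)}$.}\label{tab:rates}
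\begin{tabular}{llll}
\hline\hline
Divergence & $\phi(t)$ & Tail exponent & $r_n$\\ \hline
KL, $\chi^2$ & $t\log t$, $(t-1)^2$ & $\alpha>0$ & $\tau^\theta$\\ \hline
Hellinger & $(\sqrt t-1)^2$ & $\alpha<d$ & $\tau^\theta$\\
 & & $\alpha=d$ & $\tau^{1/2}\log n$\\
 & & $\alpha>d$ & $\tau^{1/2}$\\ \hline
TV & $\frac12|t-1|$ & $\alpha<d$ & $\tau^\theta$\\
 & & $\alpha=d$ & $\tau^{1/2}\log\log n$\\
 & & $d<\alpha<d(d+1)$ & $(\log n/n)^{\theta/(d+1)}/\log n$\\
 & & $\alpha=d(d+1)$ & $(\log n/n)^{1/(d+2)}$\\
 & & $\alpha>d(d+1)$ & $(\log n/n)^{1/(d+2)}/\log n$\\
\hline\hline
\end{tabular}
\end{table}

To verify Table~\ref{tab:rates}, let $\eta\ge\tau$. By \eqref{eq:sigma}, every admissible step satisfies $h^2/(t+h)\le\tau/\eta$. For KL and $\chi^2$ we have $|\Delta_h^2\phi(t)|\lesssim h^2/(t+h)$, so $\Omega(\eta)\lesssim\tau/\eta$. For Hellinger we have $|\Delta_h^2\phi(t)|\lesssim h/\sqrt{t+h}$, and this order is attained at $t=0$, so $\Omega(\eta)\asymp\sqrt{\tau/\eta}$. For TV only steps across $t=1$ contribute, so $\Omega(\eta)\asymp\rho(\eta)/\eta$. Integrating over $(0,\tau)$, $(\tau,M)$ and $(M,1)$ gives the table.

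Let $E_k(\phi;J)$ be the error of best uniform approximation of $\phi$ on an interval $J$ by polynomials of degree at most $k$. We use the following classical facts; see \citet{DL}, and \citet{LNS} for (d).

\begin{proposition}\label{prop:classical}
The constants in this statement are absolute.
\begin{itemize}
\item[(a)] (Whitney) $E_1(\phi;J)\le C\sup\{|\Delta_h^2\phi(t)|:t,t+2h\in J\}$.
\item[(b)] (Markov) If $S$ has degree at most $k$ and $|S|\le1$ on $[0,1]$, then $|S'|\le2k^2$ there, and the coefficient of $u^j$ in $S(u)$ is at most $(2k)^{2j}/(2j)!$ in absolute value.
\item[(c)] (Bernstein--Markov) If $S$ has degree at most $k$ and $|S|\le1$ on $[y_0,y_1]$, then on this interval
$|S''(y)|\le C\big(\sqrt{(y-y_0)(y_1-y)}/k+(y_1-y_0)/k^2\big)^{-2}$.
\item[(d)] (Duality) There are probability measures $\Lambda^0,\Lambda^1$ on $J$ with equal moments up to order $k$ and $\int\phi\,d(\Lambda^1-\Lambda^0)=2E_k(\phi;J)$.
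\item[(e)] (Jackson) There is a symmetric random variable $Z$ on $[-\pi,\pi]$ whose density is a trigonometric polynomial of degree less than $k$, with $\E Z^4\le Ck^{-4}$.
\end{itemize}
\end{proposition}

\begin{lemma}[A polynomial kernel]\label{lem:kernel}
For every large $K$ there are signed measures $\mu_0,\dots,\mu_K$ on $[0,2]$, with total variations $\sum_k\|\mu_k\|\le e^{2K}$, such that for each $u\in[0,1]$ the measure $\pi_u=\sum_ku^k\mu_k$ is a probability measure with mean $u$ and variance at most $Cu/K^2$.
\end{lemma}
\begin{proof}
Write $u=\sin^2(\vartheta/2)$ and take $Z$ from Proposition~\ref{prop:classical}(e) with $k=K$. Let $Y_0=\sin^2((\vartheta+Z)/2)$ and $Y=Y_0+\epsilon$, where $\epsilon=C'K^{-2}\le1$. Then $|\E Y_0-u|\le\E Z^2/4$ and $|Y_0-u|\le|Z|\sqrt{Y_0}+Z^2/4$. For $C'$ large,
\[
\E\frac{(u+\epsilon)^2}{Y}=u+\epsilon-\E(Y_0-u)+\E\frac{(Y_0-u)^2}{Y}\le u+\epsilon+3\E Z^2+\frac{\E Z^4}{8\epsilon}\le u+2\epsilon .
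\]
Thus $u\E(1/Y)\le1$, and the formula $\int g\,d\pi_u=g(0)+u\E[(g(Y)-g(0))/Y]$ defines a probability measure. Its mean is $u$ and its second moment is $u\E Y\le u^2+Cu/K^2$. The expectation in the formula is an even trigonometric polynomial in $\vartheta$ of degree less than $K$. Hence $\int g\,d\pi_u$ is a polynomial in $u$ of degree at most $K$. Proposition~\ref{prop:classical}(b) gives $\|\mu_k\|\le(2K)^{2k}/(2k)!$.
\end{proof}

Put $n'=n/4$. By taking Poisson numbers of observations, we extract from the sample of each $f\in\{p,q\}$ two independent Poisson processes of intensity $n'f$, called the \emph{pilot} and the \emph{main} process. The observations run out with probability at most $2e^{-n/8}$, so it suffices to work with these processes. For a cube $I$ of side $h_I$ and volume $|I|$, let $f_I$ be the average of $f$ on $I$. Let $\hat f_I$ and $\bar f_I$ be the pilot and main counts in $I$ divided by $n'|I|$, and put $v_I=\ell/(n|I|)$.

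\begin{algorithm}[ht]
\caption{A partition adapted to the level of $p$.}\label{alg}
\begin{algorithmic}
\State Choose $H=2^jM$, with $j$ an integer, such that $w(1)\le H<2w(1)$.
\State Let $R$ be the least multiple of $H$ exceeding $\tau^{-1/(\alpha+d)}$.
\State Let $\mathcal I$ be the partition of $[-R,R)^d$ into cubes of side $H$.
\While{some $I\in\mathcal I$ has $h_I>w(\hat p_I)$}
\State Replace $I$ by its $2^d$ dyadic children.
\EndWhile
\State \Return $\mathcal I$.
\end{algorithmic}
\end{algorithm}

We call the cubes returned by Algorithm~\ref{alg} \emph{cells}. Since $w\ge M$, they satisfy $v_I\le M\le h_I$. The estimator uses large constants $C_1,C_2\ge1$ and small constants $\gamma,\gamma'\in(0,1)$, which are fixed in the proofs. Let $K=\lfloor\gamma'\ell\rfloor$.

For a cell $I$ and $f\in\{p,q\}$, define a window by
\[
[z,z+W]=\big\{y\ge0:\ |\sqrt y-\hat f_I^{1/2}|\le C_1\sqrt{v_I}\big\}.
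\]
Because $W\ge\sqrt{z+W}(\sqrt{z+W}-\sqrt z)$, we have
\begin{equation}\label{eq:W}
W^2\ge(z+W)v_I\ge(\hat f_I+v_I)v_I .
\end{equation}
For $x\in I$, let $I_j(x)$ be the dyadic subcube of side $2^{-j}h_I$ containing $x$. Put $\psi_{0,x}=1_I/|I|$ and $\psi_{j,x}=1_{I_j(x)}/|I_j(x)|-1_{I_{j-1}(x)}/|I_{j-1}(x)|$ for $j\ge1$. Define
\[
U(\psi_1,\dots,\psi_k)=\sum_{S\subset[k]}(n')^{-|S|}\sum_{(y_i)_{i\in S}}\ \prod_{i\in S}\psi_i(y_i)\prod_{i\notin S}\Big(-z\int\psi_i\Big),
\]
where the inner sum runs over tuples of distinct points of the main process. We estimate $((f(x)-z)/W)^k$ by
\[
\hat u_k(x)=W^{-k}\sum_{j_1+\dots+j_k\le C_2K}U(\psi_{j_1,x},\dots,\psi_{j_k,x}),\qquad \hat u_0=1 .
\]
Let $\hat\mu_x^f$ be the image of $\sum_{k\le K}\hat u_k(x)\mu_k$ under $y\mapsto z+Wy$.

Extend $\phi$ beyond $L$ by $\phi(t)=\chi_0(t)(2\phi(L)-\phi(2L-t))$, where $\chi_0$ is smooth, equals $1$ near $L$, and vanishes beyond $3L/2$. Put $F(a,b)=b\phi(a/b)$ and $F(a,0)=0$. Then $F$ is homogeneous of degree one and $|F(a,b)|\lesssim b$. Let $\mathcal B_I$ be the product of the intervals $[z,z+2W]$ for $p$ and for $q$. Let $G_I$ be a best affine approximation of $F$ on $\mathcal B_I$, with uniform error $e_I$. The estimator is
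\begin{equation}\label{eq:est}
\widehat D=\sum_{I\in\mathcal I}|I|\Big(G_I(\bar p_I,\bar q_I)+[V_I]\Big),\qquad
V_I=\frac1{|I|}\int_I\iint(F-G_I)\,d\hat\mu_x^p\,d\hat\mu_x^q\,dx,
\end{equation}
where $[V_I]$ is $V_I$ clipped to $[-n^\gamma e_I,n^\gamma e_I]$. Writing $\E_*$ for expectation given the pilot processes, we have
\[
|\widehat D-D_\phi(P\|Q)|\le\underbrace{|\E_*\widehat D-D_\phi(P\|Q)|}_{T_1}+\underbrace{|\widehat D-\E_*\widehat D|}_{T_2}.
\]
Section~\ref{sec:cells} controls the partition, Section~\ref{sec:approx} bounds the main part of $T_1$, and Section~\ref{sec:conc} completes both bounds.

\section{The accuracy of the data dependent partition}
\label{sec:cells}
For $\lambda\ge1$, call a cube \emph{$\lambda$-regular} if $|\hat f_I^{1/2}-f_I^{1/2}|\le\lambda\sqrt{v_I}$ for both $f=p$ and $f=q$. Call a cell \emph{good} if it and its parent, if it has one, are $2$-regular.

\begin{lemma}\label{lem:regular}
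Let $\lambda=n^\gamma$. With probability at least $1-C\ell e^{-\lambda}$, every cube that Algorithm~\ref{alg} can produce is $\lambda$-regular, and at most $C\lambda\ell$ cells are not good.
\end{lemma}
\begin{proof}
The number of such cubes is at most $CR^d/M^d\lesssim n\ell\tau^\theta=o(n)$. For a Poisson variable $Z$, Chernoff's bound gives $\PP\{|\sqrt Z-\sqrt{\E Z}|>y\}\le2e^{-y^2}$. So a cube fails to be $\lambda$-regular with probability at most $4n^{-\lambda^2/4}$, and a union bound gives the first claim.

Among cubes of one size, the failures of $2$-regularity are independent and their expected number is at most $1$. Hence $k$ or more occur with probability at most $1/k!$. There are $O(\ell)$ sizes, and each failure affects at most $2^d+1$ cells.
\end{proof}

\begin{lemma}[The size of a cell]\label{lem:cell}
Suppose that a cell $I$ and its parent, if it has one, are $\lambda$-regular for some $\lambda\ge1$. Then for $x\in I$ and $f\in\{p,q\}$:
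\begin{itemize}
\item[(a)] $\lambda^{-1}w(p(x))\lesssim h_I\lesssim\lambda^2w(p(x))$;
\item[(b)] $h_I\lesssim\lambda^{2d+2}\sqrt{v_I(f(x)+v_I)}$;
\item[(c)] $|\sqrt{f(x)}-\sqrt{f_I}|\lesssim\lambda^{2d+2}\sqrt{v_I}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $a=p(x)$ and $h=h_I$, and let $I'$ be $I$ or its parent. The Lipschitz condition and $v_{I'}\le h$ give $|\hat p_{I'}^{1/2}-\sqrt a|\lesssim\lambda\sqrt h$. The function $w$ is subadditive, and $w(y)\le\sqrt{My}$ for $y\ge M$. Since $I$ was not split,
\[
h\le w(\hat p_I)\le2w(a)+C\lambda\sqrt{Mh},
\]
so $h\lesssim\lambda^2w(a)$. If $I$ has a parent $I'$, then $I'$ was split, and $w(a)\le2w(\hat p_{I'})+C\lambda\sqrt{Mh}\lesssim\lambda h$. Otherwise $w(a)\lesssim H=h$. This proves (a).

By the definitions,
\begin{equation}\label{eq:vw}
v_I\,(a\vee M)=w(a)^{d+2}/h^d,
\end{equation}
so $h^2\lesssim\lambda^{2d+4}v_I(a\vee M)$. If $a\le M$, then (a) gives $M\lesssim\lambda^{2d}v_I$. Together with $a\le Lf(x)$, this proves (b). Part (c) follows from (b) and $|\sqrt{f(x)}-\sqrt{f_I}|\lesssim\min\{\sqrt h,h/\sqrt{f(x)}\}$.
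\end{proof}

We now fix $C_1$ so large that $f(I)\subset[z,z+W]$ on every good cell. By (b) and \eqref{eq:W}, good cells also satisfy $h_I\lesssim W$.

\section{A convergence rate for the approximation error}
\label{sec:approx}
We first turn the second differences of $\phi$ into bounds on $F$.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(a)] For $\eta\ge\tau$ there is a function $g_\eta$ on $[0,\infty)$, vanishing beyond $2L$ and with Lipschitz derivative, such that $|\phi-g_\eta|\lesssim\Om(\eta)$ and $|g_\eta''|\lesssim\Om(\eta)/\sigma_\eta^2$.
\item[(b)] Let $b\ge\tau$ and $a=tb$ with $0\le t\le L$. There is a linear function $G$ such that, for all $a',b'\ge0$,
\[
|(F-G)(a',b')|\lesssim\Om(b)\Big[b'+\frac{b^2}{\rho(a)^2}\min\Big\{\frac{(a'-tb')^2}{b'},\,|a'-tb'|\Big\}\Big].
\]
\item[(c)] There is $\kappa_0=\kappa_0(d,\alpha)>0$ with the following property. If $b\le n^{-1/4}$, $\lambda\ge1$, and both $|\sqrt a-\sqrt{a'}|$ and $|\sqrt b-\sqrt{b'}|$ are at most $\lambda\sqrt{\ell/n}$, then
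\[
|F(a,b)-F(a',b')|\lesssim\lambda^2n^{-\kappa_0}r_n\sqrt{b+\ell/n}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Divide $[0,L]$ at the knots $t_0=0$, $t_{i+1}=t_i+\sigma_\eta(t_i)/4$, merging an incomplete last interval with the one before it. By \eqref{eq:sigma}, adjacent intervals have comparable lengths. By Whitney's inequality, $\phi$ is within $C\Omega(\eta)$ of an affine function on their union. Hence the piecewise linear interpolant is within $C\Omega(\eta)$ of $\phi$, and its slope jumps by $O(\Omega(\eta)/\sigma_\eta(t_i))$ at $t_i$. Round each corner by a parabola over a length of order $\sigma_\eta(t_i)$. This defines $g_\eta$ on $[0,L]$.

Extend $g_\eta$ by the formula used for $\phi$. On $[L/2,L]$ we have $|g_\eta|\lesssim1$ and $|g_\eta'|\lesssim1+\sup_{[L/2,L]}|g_\eta''|$. Since $1\lesssim\Om(\eta)/\sigma_\eta(L)^2$ by \eqref{eq:sigma}, both bounds persist.

(b) Let $g=g_b$ and $G(a',b')=b'g(t)+g'(t)(a'-tb')$. For $u$ between $t$ and $t'$, the monotonicity of $\sigma_b(u)$ and $\sigma_b(u)^2/u$ gives $|t'-u|/\sigma_b(u)^2\le|t'-t|/\sigma_b(t)^2$. By Taylor's formula,
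\[
|g(t')-g(t)-g'(t)(t'-t)|\lesssim\frac{\Om(b)}{\sigma_b(t)^2}\,|t'-t|\min\{|t'-t|,1\}.
\]
Take $t'=a'/b'$, multiply by $b'$, and use (a). The case $b'=0$ follows by continuity.

(c) Write $g_1$ as the sum of the differences $g_\eta-g_{\eta/2}$ over dyadic $\eta\in[2\tau,1]$ and one last term $g_\eta$ with $\tau\le\eta<2\tau$. By (a) and \eqref{eq:rn}, the term with index $\eta$ is $O(r_n\eta^{-\theta})$, and its second derivative is $O(r_n\eta^{-\theta}/\sigma_\eta^2)$. Taylor's formula on $[t,t+\sigma_\eta(t)]$ bounds its first derivative by $Cr_n\eta^{-\theta}/\sigma_\eta(t)$.

For $t\le2L$ we have $\sqrt t/\sigma_\eta(t)\lesssim\eta/\rho(\eta)$. Put $\theta'=\max\{\theta,\frac{d+1}{d+2}\}<1$. Then $\rho(\eta)\ge\tau^{\theta'}\eta^{1-\theta'}$ for $\eta\ge\tau$, and so
\[
\sqrt t\,|g_1'(t)|\lesssim r_n\sum_\eta\frac{\eta^{1-\theta}}{\rho(\eta)}\lesssim\ell r_n\tau^{-\theta'}\le\ell^3n^{\theta'/2}r_n=:\Gamma .
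\]
Since $\Gamma\gtrsim1$, the gradient of $(x,y)\mapsto y^2g_1(x^2/y^2)$ is $O(\Gamma y)$. Also $|\phi-g_1|\lesssim r_n$. Therefore
\[
|F(a,b)-F(a',b')|\lesssim r_n(b+b')+\Gamma\lambda\sqrt{(b+b')\ell/n}.
\]
As $b+b'\le3\lambda^2(b+\ell/n)$, any positive $\kappa_0<\min\{1/8,(1-\theta')/2\}$ will do.
\end{proof}

For $x$ in a good cell and $f\in\{p,q\}$, put $u(x)=(f(x)-z)/W\in[0,1]$. Let $\pi_x^f$ be the image of $\pi_{u(x)}$ under $y\mapsto z+Wy$. This probability measure has mean $f(x)$.

\begin{lemma}\label{lem:moments}
There are constants $C_2,C_3$, independent of $\gamma$ and $\gamma'$, such that on every good cell
\[
\|\E_*\hat\mu_x^f-\pi_x^f\|\le e^{-K},\qquad \E_*\|\hat\mu_x^f\|^2\le e^{C_3K}.
\]
\end{lemma}
\begin{proof}
Let $\delta_j=W^{-1}\int\psi_{j,x}(f-z)$. Then $u(x)=\sum_j\delta_j$. Since $h_I\lesssim W$, we have $|\delta_j|\le\min\{1,C2^{-j}\}$. Expanding the definition of $U$ gives
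\[
U(\psi_1,\dots,\psi_k)=\sum_{S\subset[k]}(n')^{-|S|}\,\mathcal J_S\prod_{i\notin S}\int\psi_i(f-z),
\]
where $\mathcal J_S$ is the multiple Wiener--It\^o integral of $\otimes_{i\in S}\psi_i$, and $\mathcal J_\emptyset=1$. For $S\ne\emptyset$ it has mean zero and second moment at most $|S|!\prod_{i\in S}(n'\int\psi_i^2f)$ \citep[Chapter~12]{LP}.

Taking means, for $k\le K$ and $C_2$ large,
\[
|\E_*\hat u_k(x)-u(x)^k|\le\sum_{j_1+\dots+j_k>C_2K}\prod_iC2^{-j_i}\le2^{-C_2K/2}(4C)^k\le e^{-3K}.
\]
With Lemma~\ref{lem:kernel}, this gives the first claim.

Next, $\int\psi_{j,x}^2f\le(z+W)2^{jd}/|I|$. By \eqref{eq:W} and $k\le\ell$, it follows that $k\int\psi_{j,x}^2f\le4\cdot2^{jd}n'W^2$. So each term of $\hat u_k(x)$ has $L^2$ norm at most
\[
\prod_i\big(|\delta_{j_i}|+2\cdot2^{j_id/2}\big)\le3^K2^{dC_2K/2}.
\]
There are at most $2^{(C_2+1)K}$ terms, and the second claim follows.
\end{proof}

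We take $\gamma'=\gamma/(2C_3+1)$.

\begin{lemma}[The error on good cells]\label{lem:bias}
For every outcome of the pilot processes,
\[
\sum_{I\ \mathrm{good}}\Big|\,|I|\,\E_*\big(G_I(\bar p_I,\bar q_I)+[V_I]\big)-\int_IF(p,q)\Big|\lesssim r_n .
\]
\end{lemma}
\begin{proof}
Let $I$ be good, let $x\in I$, and write $a=p(x)$, $b=q(x)$, $v=v_I$. Let $A_x\sim\pi_x^p$ and $B_x\sim\pi_x^q$ be independent. We prove three inequalities:
\begin{itemize}
\item[(a)] $\big|\E_*(G_I(\bar p_I,\bar q_I)+[V_I])-|I|^{-1}\int_I\E F(A_x,B_x)\,dx\big|\le4e^{-K}e_I$;
\item[(b)] $|\E F(A_x,B_x)-F(a,b)|\lesssim b\,\Om(b)$;
\item[(c)] $e_I\lesssim\ell^4(\tau+b\,\Om(b))$.
\end{itemize}

\emph{Proof of} (a). By Lemma~\ref{lem:moments} and the independence of the two samples, $\E_*V_I^2\le e^{2C_3K}e_I^2$. Clipping therefore changes the mean by at most $e^{2C_3K}n^{-\gamma}e_I\le e^{-K}e_I$. By the same lemma, $\E_*V_I$ is within $3e^{-K}e_I$ of $|I|^{-1}\int_I\E(F-G_I)(A_x,B_x)\,dx$. Finally $G_I$ is affine, so the average of $\E G_I(A_x,B_x)$ over $I$ equals $\E_*G_I(\bar p_I,\bar q_I)$.

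\emph{Proof of} (b). If $b\le\tau$, use $|F(a',b')|\lesssim b'$ and $\Om(b)\ge1$. Suppose $b\ge\tau$ and put $t=a/b$, $s=v/\ell^2$. For $y=f(x)$ we have $W\lesssim\sqrt{yv}+v$. By Lemma~\ref{lem:kernel}, the variance of $\pi_x^f$ is at most $CW\min\{W,y\}/K^2\lesssim sy$. Hence, using independence and Chebyshev's inequality,
\[
\E(A_x-tB_x)^2\lesssim sa,\qquad \E\big[|A_x-tB_x|\,;\,B_x<b/2\big]\le2a\,\PP\{B_x<b/2\}\lesssim sa/b .
\]
Lemma~\ref{lem:cell}(a) and \eqref{eq:vw} give $v(a\vee M)\asymp w(a)^2$, so $sa\lesssim\rho(a)^2$. Now apply Lemma~\ref{lem:smooth}(b) at $(a,b)$ and at $(A_x,B_x)$, and take expectations.

\emph{Proof of} (c). On $\mathcal B_I$ we have $|\sqrt{a'}-\sqrt a|+|\sqrt{b'}-\sqrt b|\lesssim\sqrt v$, and $v\le M$. Let $C'$ be a large constant. If $b\le C'M$, then $e_I\lesssim M=\ell^2\tau$. Otherwise $b'\asymp b$ on $\mathcal B_I$, and $|a'-tb'|\lesssim\sqrt{av}+v\lesssim w(a)\le\ell^2\rho(a)$. Lemma~\ref{lem:smooth}(b) gives (c).

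To sum these bounds, note that $Q\{q\le\eta\}\le C\eta r^d+cr^{-\alpha}$ for every $r>0$. Thus $Q\{q\le\eta\}\lesssim\eta^\theta$. Splitting according to the dyadic level of $q$ and using \eqref{eq:rn}, we get $\int q\,\Om(q)\lesssim r_n$. Also $\tau R^d\asymp\tau^\theta\lesssim r_n$ and $\ell^4e^{-K}\to0$. The lemma follows.
\end{proof}

\section{Concentration of the corrected estimator}
\label{sec:conc}
\begin{theorem}[Concentration at the rate $r_n$]\label{thm:upper}
Under Assumption~\ref{ass} there are constants $C,\kappa>0$ such that, for all large $n$ and all $(P,Q)\in\cP$, the estimator \eqref{eq:est} satisfies
\[
\PP\big\{|\widehat D-D_\phi(P\|Q)|\le Cr_n\big\}\ge1-\exp(-n^\kappa).
\]
\end{theorem}
\begin{proof}
Take $\gamma=\kappa_0/(4d+8)$ and $\lambda=n^\gamma$. Condition on pilot processes for which the event of Lemma~\ref{lem:regular} holds, and let $I$ be any cell. Consider the points of $\mathcal B_I$ and the points $(p(x),q(x))$ with $x\in I$. By Lemma~\ref{lem:cell}(c), the square roots of their coordinates are within $C\lambda^{2d+2}\sqrt{v_I}$ of those of $(p_I,q_I)$. Also $Q(I)\lesssim H^d=o(n^{-1/4})$. By homogeneity and Lemma~\ref{lem:smooth}(c), at all these points
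\[
|I|\,|F-F(p_I,q_I)|\le\omega_I:=C\lambda^{4d+4}n^{-\kappa_0}r_n\sqrt{Q(I)+\ell/n}.
\]
There are $O(n\ell\tau^\theta)$ cells, so
\[
\omega:=\Big(\sum_I\omega_I^2\Big)^{1/2}\lesssim\lambda^{-4}r_n .
\]
It follows that $|I|e_I\le\omega_I$, and that $|I|\,|G_I-F(p_I,q_I)|\le2\omega_I$ on $\mathcal B_I$. Hence the slope of $|I|G_I$ in each coordinate is at most $2\omega_I/W$, with the corresponding $W$. By regularity and \eqref{eq:W},
\[
|f_I-\hat f_I|\le3\lambda^2W,\qquad f_Iv_I\le2\lambda^2W^2,\qquad v_I\le W .
\]

We first bound $T_1$. The first of these inequalities, with $|I|\,|[V_I]|\le\lambda\omega_I$, shows that any one cell contributes $O(\lambda^2\omega_I)$. So the cells that are not good contribute $O(\lambda^3\ell\omega)=o(r_n)$ in total. The good cells contribute $O(r_n)$ by Lemma~\ref{lem:bias}. The complement of $[-R,R)^d$ contributes $O(R^{-\alpha})=O(\tau^\theta)$. Thus $T_1\lesssim r_n$.

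The term $T_2$ splits into two sums of independent centered variables. The terms $|I|[V_I]$ are bounded by $\lambda\omega_I$, so Hoeffding's inequality applies to their sum. The affine terms give a linear combination of independent Poisson counts. Each count has coefficient at most $2\omega_I/(Wn'|I|)\lesssim\omega_I$, and contributes a variance of at most $C\omega_I^2f_Iv_I/W^2\lesssim\lambda^2\omega_I^2$. Bernstein's inequality applies to this sum. Together they give $T_2\lesssim\lambda^2\omega=o(r_n)$ with conditional probability at least $1-4e^{-\lambda}$. The theorem follows with $\kappa=\gamma/2$.
\end{proof}

\section{A matching lower bound}
\label{sec:lower}
\begin{assumption}\label{ass2}
The function $\phi$ is twice continuously differentiable on $[L_0,L]$ for some $L_0\in(1,L)$. The constants $c$ and $L_1$ exceed a threshold that depends only on $d,\alpha,L$.
\end{assumption}
All functions in Table~\ref{tab:rates} satisfy the first condition. Some threshold is needed, because $\cP$ is empty when $c$ and $L_1$ are small. Both assumptions are in force in this section.

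Let $N=\lceil C_4\ell\rceil$, where $C_4\ge1$ is chosen at the end and depends only on $d$ and $L$. A \emph{level} is a number $\eta=2^{-j}\le1$. It is \emph{low} if $\eta\le M$ and \emph{high} otherwise. Define
\[
k_\eta=\big\lceil8N\sqrt{\min\{\eta/M,1\}}\big\rceil,\qquad
J_\eta(t)=\begin{cases}[0,L],&\eta\text{ low},\\ \{y\in[0,L]:|y-t|\le w(\eta t)/\eta\},&\eta\text{ high},\end{cases}
\]
and $\cE(\eta)=\sup_{t\in[0,L]}E_{k_\eta}(\phi;J_\eta(t))$. Let $\eta_*\asymp\tau$ be the largest level with $k_\eta=1$. Then $\cE(\eta_*)=E_1(\phi;[0,L])\asymp1$.

At a single level, $\cE(\eta)$ can be far smaller than $\Omega(\eta)$. The next lemma shows that nothing is lost once the levels are added.

\begin{lemma}\label{lem:inverse}
For every fixed level $\eta_0$ we have $r_n\lesssim\sum_{\eta_*\le\eta\le\eta_0}\eta^\theta\cE(\eta)$, with a constant that may depend on $\eta_0$.
\end{lemma}
\begin{proof}
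We claim that for every level $\eta\ge\eta_*$,
\begin{equation}\label{eq:inverse}
\Omega(\eta)\lesssim\sum_{\eta_*\le\eta'\le\eta}(\eta'/\eta)\,\cE(\eta').
\end{equation}
Since $\Delta_{kh}^2\phi(t)=\sum_{0\le i,j<k}\Delta_h^2\phi(t+(i+j)h)$, it suffices to treat steps $h\le\epsilon\sigma_\eta(t)$ for a small constant $\epsilon\le1/4$. As $\sigma_\eta\lesssim1$ on $[0,L]$, we may assume $4h\le L-L_0$. If $t\ge L_0$, then $|\Delta_h^2\phi(t)|\lesssim h^2\lesssim\eta_*/\eta$, which suffices.

Let $t<L_0$. For $\eta_*\le\eta'\le\eta$, let $S_{\eta'}$ be the best approximation of $\phi$ of degree $k_{\eta'}$ on $J_{\eta'}(t)$. These intervals shrink as $\eta'$ grows, and they all contain $[t,t+2h]$. The distance from $t+2h$ to the right end of $J_{\eta'}(t)$ is at least a constant times $|J_{\eta'}(t)|$. On $[t,t+2h]$, the expression in parentheses in Proposition~\ref{prop:classical}(c) is therefore at least a constant times
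\[
\sqrt{t\tau/\eta'}+\tau/\eta'\quad(\eta'\text{ low}),\qquad
\sqrt{\min\{t,w'\}\,w'}/\ell+w'/\ell^2\quad(\eta'\text{ high}),
\]
where $w'=w(\eta't)/\eta'$. Both quantities are at least $\sigma_{\eta'}(t)$. Thus, for $\eta'>\eta_*$,
\[
|\Delta_h^2(S_{\eta'}-S_{\eta'/2})(t)|\lesssim\frac{\sigma_\eta(t)^2}{\sigma_{\eta'}(t)^2}\big(\cE(\eta')+\cE(\eta'/2)\big)\le\frac{\eta'}{\eta}\big(\cE(\eta')+\cE(\eta'/2)\big).
\]
Also $|\Delta_h^2(\phi-S_\eta)(t)|\le4\cE(\eta)$, and $S_{\eta_*}$ is affine. Summing proves \eqref{eq:inverse}.

By monotonicity of $\Omega$, we have $r_n\lesssim\eta_*^\theta+\sum_{\eta_*\le\eta\le\eta_0}\eta^\theta\Omega(\eta)$. Insert \eqref{eq:inverse}, exchange the sums, and use $\theta<1$.
\end{proof}

At low levels $k_\eta$ can be much smaller than $N$. We then randomize the value of $q$ as well as the ratio, so that $N$ moments still match.

\begin{lemma}\label{lem:low}
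For each low level $\eta\ge\eta_*$ there are two laws for $(T,B)\in[0,L]\times[0,M]$, with expectations $\E^0$ and $\E^1$, such that the moments of $(TB,B)$ agree up to total degree $N$, and
\[
\E^0B\le2\eta,\qquad\E^1B\le2\eta,\qquad\E^1[B\phi(T)]-\E^0[B\phi(T)]=\eta\,\cE(\eta).
\]
\end{lemma}
\begin{proof}
Write $k=k_\eta$ and $J=[M/(4N^2),M]$. Suppose that $S(b)=\sum_{j\le N}s_jb^j$ is bounded by $1$ on $J$. Markov's inequality shows that it is bounded by $2$ on $[0,M]$. Since $4N^2\eta/M\le k^2/16$, Proposition~\ref{prop:classical}(b) gives
\[
|s_j|\eta^j\le2(k/4)^{2j}/(2j)!\le2\cdot8^{-j}\qquad(j\ge k).
\]
By the Hahn--Banach theorem, the functional $S\mapsto\sum_{j\ge k}s_j\eta^j$ is represented by a signed measure $\xi$ on $J$ with $\|\xi\|\le3\cdot8^{-k}$. Put $\mu(db)=\delta_\eta(db)-\eta\,\xi(db)/b$. Then
\[
\|\mu\|\le2,\qquad\int b\,d|\mu|\le2\eta,\qquad\int b\,d\mu=\eta,\qquad\int b^j\,d\mu=0\quad(k<j\le N).
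\]

Take $\Lambda^0,\Lambda^1$ from Proposition~\ref{prop:classical}(d) for degree $k$ on $[0,L]$. The signed measure $\frac12(\Lambda^1-\Lambda^0)\otimes\mu$ annihilates $(tb)^ib^j$ whenever $i+j\le N$. Indeed, the first factor does so if $i\le k$, and the second does so if $i>k$. Its positive and negative parts have the same mass, which is at most $1$. Complete both to probability measures by adding an atom at $(0,0)$. These are the required laws.
\end{proof}

\begin{theorem}[Optimality of $r_n$]\label{thm:lower}
Under Assumptions~\ref{ass} and~\ref{ass2} there is a constant $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check D}\ \sup_{(P,Q)\in\cP}\PP\big\{|\check D-D_\phi(P\|Q)|>r_n/C\big\}\ge\tfrac12,
\]
where the infimum is over all estimators.
\end{theorem}
\begin{proof}
\emph{The two priors.} Let $\eta_0$ be a small fixed level. For each level $\eta\in[\eta_*,\eta_0]$, take a cubic block of side $R_\eta=\eta^{-1/(\alpha+d)}$ and volume $\eta^{\theta-1}$, lying in $\{\|x\|\le CR_\eta\}$. The sides grow geometrically, so we can arrange that the unit neighborhoods of the blocks are disjoint and avoid the unit ball.

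We pack each block with $\asymp\eta^{\theta-1}h^{-d}$ disjoint cubes of a side $h$ specified below. On each cube, let $\chi$ be a $(C/h)$-Lipschitz function with values in $[0,1]$ that vanishes on the boundary and equals $1$ on three quarters of the cube. Under prior $i\in\{0,1\}$ the cubes receive independent parameters, as follows.
\begin{itemize}
\item At a low level, $h=M$. Draw $(T,B)$ from law $i$ of Lemma~\ref{lem:low} and set $(p,q)=(TB\chi,B\chi)$ on the cube.
\item At a high level, choose $t$ with $E_{k_\eta}(\phi;J_\eta(t))\ge\cE(\eta)/2$, and let $h=w(\eta t)$. Draw $T$ from the measure $\Lambda^i$ for this interval and degree. Set $q=\eta$ and $p=\eta(t+(T-t)\chi)$ on the cube. On the rest of the block's neighborhood, set $(p,q)=(\eta t,\eta)\,(1-\operatorname{dist}(x,\text{block}))$.
\end{itemize}
The masses $m_p,m_q$ assigned so far are always at most $C\eta_0^\theta+CM\tau^{\theta-1}=C\eta_0^\theta+o(1)$. Fix $t_*\in(L_0,L)$ and Lipschitz densities $\zeta_1,\zeta_2$ supported in the unit ball, in $\{x_1>0\}$ and $\{x_1<0\}$ respectively. On the unit ball set
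\[
p=(1-m_p)\zeta_1,\qquad q=(1/t_*-m_q)\zeta_1+(1-1/t_*)\zeta_2,
\]
and let $p=q=0$ elsewhere. For small $\eta_0$, the coefficients of $\zeta_1$ are at least $1/(2L)$ and their ratio lies in $(L_0,L)$.

Now $p$ and $q$ are Lipschitz densities with $p\le Lq$. The neighborhood of a high block has mass $O(\eta^\theta)$. The $Q$-mass of a low block has mean at most $2\eta^\theta$ and variance at most $2\eta^\theta\ell/n$. By Chebyshev's inequality, with probability $1-o(1)$ every low block has $Q$-mass at most $3\eta^\theta$. Since $\eta^\theta=R_\eta^{-\alpha}$, both priors give $\cP$ probability $1-o(1)$.

\emph{Separation.} A low cube contributes at least $\frac34\eta h^d\cE(\eta)$ to the difference between the prior means of $\int F(p,q)$. For a high cube, put $E=E_{k_\eta}(\phi;J_\eta(t))$. Where $\chi=1$, the means of $\phi(p/q)$ differ by $2E$. Elsewhere they differ by at most $2E$ in absolute value, because $T\mapsto\phi(t+(T-t)\chi)$ is within $E$ of a polynomial of degree $k_\eta$. So the cube contributes at least $\eta h^dE$. By Lemma~\ref{lem:inverse}, all cubes together contribute at least a constant times $r_n$.

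On any cube, $\sqrt{h^dp}$ and $\sqrt{h^dq}$ stay within $C\sqrt{\ell/n}$ of their values on its boundary; at high levels this follows from $h^{d+2}=(\eta t\vee M)\ell/n$. There are $O(n\ell\tau^\theta)$ cubes. By Lemma~\ref{lem:smooth}(c), their total contribution has standard deviation $O(n^{-\kappa_0}r_n)$.

The masses $m_p$ and $m_q$ have the same means under both priors, and variances at most $C\sum_{\text{cubes}}h^{2d+2}\lesssim\ell/n=o(r_n^2)$. The contribution of the unit ball is a Lipschitz function of these masses, and the remaining contribution is not random. Thus, under the two priors, $D_\phi$ lies within $o(r_n)$ in probability of two values that differ by at least a constant times $r_n$.

\emph{Indistinguishability.} We pass from one prior to the other one cube at a time, conditioning on the parameters of all other cubes. Let $(p_*,q_*)$ be the densities obtained by formally giving the current cube the parameter $(T,B)=(1,M)$ at a low level, or $T=t+h/\eta$ at a high level. Then
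\[
p=p_*+\xi_1g,\qquad q=q_*+\xi_2g,\qquad g=h\Big(\chi-\zeta_1\int\chi\Big).
\]
Here $|\xi_1|,|\xi_2|\le2L$, and $\xi_2=0$ at high levels. The moments of $(\xi_1,\xi_2)$ agree up to total degree $N$ under the two priors.

On the cube, $p_*=q_*=M\chi$ at a low level, and $p_*\ge(\eta t\vee M)\chi$ at a high level. Hence $\int g^2/p_*\le C\ell/n$, and the same holds for $q_*$ at low levels. The likelihood ratio of the samples $(X_i)$ and $(Y_i)$ with respect to $(p_*,q_*)$ is
\[
\prod_{i\le n}\Big(1+\xi_1\frac{g}{p_*}(X_i)\Big)\prod_{i\le n}\Big(1+\xi_2\frac{g}{q_*}(Y_i)\Big).
\]
Since $\int g=0$, the terms in its expansion are orthogonal. The squared $L^2$ distance between its two prior averages is therefore at most $4\sum_{k>N}(C\ell)^k/k!$, where $C$ depends only on $d$ and $L$. For large $C_4$ this is at most $n^{-2}$.

There are $o(n)$ cubes, so the two marginal laws of the data are at total variation distance $o(1)$. Every test between the priors thus errs with probability at least $\frac12-o(1)$ under one of them. Apply this to the test that compares $\check D$ with the midpoint of the two values above.
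\end{proof}

\begin{remark}
For $\exp(-n^\kappa)\le\delta\le1/3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the least error achievable with probability $1-\delta$ is of order $r_n$. A smaller $\delta$ is reached by taking the median of $O(1+n^{-\kappa}\log(1/\delta))$ independent runs.

\citet{LM} require $p/q<L$ everywhere. Our lower bounds, here and below, also hold in that subclass. For fixed $n$, mix $p$ and $q$ with a common positive density and let its weight tend to zero.
\end{remark}

\section{Sharp rates for the equal-count partition}
We return to the estimator of \citet{LM}. Let $P_n,Q_n$ be the empirical measures, and let $m=m_0^d$ divide $n$. Cut $\R^d$ along the first coordinate into $m_0$ slabs of equal $Q_n$-mass. Cut each slab in the same way along the second coordinate, and continue through all $d$ coordinates. With the resulting $m$ cells, the estimator is
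\[
\widetilde D=\frac1m\sum_I\phi\big(mP_n(I)\big).
\]
Here $\phi$ is one of the four functions of Table~\ref{tab:rates}, on all of $[0,\infty)$. Put $\nu=1$ for KL and $\chi^2$, and $\nu=2$ for Hellinger and TV.

\begin{theorem}[Cells and samples for the equal-count estimator]\label{thm:equal}
Let $\beta=2d+d(d+1)/\alpha$. There are constants $C,\varepsilon_0,\delta_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$.
\begin{itemize}
\item[(a)] If $m\ge C\varepsilon^{-\beta}$ and $n\ge Cm\varepsilon^{-\nu}\log(n/\delta)$, then $\PP\{|\widetilde D-D_\phi(P\|Q)|\le\varepsilon\}\ge1-\delta$ for all $(P,Q)\in\cP$.
\item[(b)] Under Assumption~\ref{ass2}, the conclusion of (a) implies $m\ge\varepsilon^{-\beta}/C$ and $n\ge m\varepsilon^{-\nu}/C$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of \emph{(a)}]
Let $t=p/q$, with $0/0=0$. On a cell $I$, put $\bar t=P(I)/Q(I)$ and $\hat t=mP_n(I)$. Consider the sets $A$ on which $(x,t(x))$ lies in a given hyperrectangle of $\R^{d+1}$. They have VC dimension at most $2d+2$. By the relative deviation inequalities \citep[Theorem~5.1]{BBL}, with probability $1-\delta/2$ all these sets satisfy
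\begin{equation}\label{eq:vc}
|\sqrt{P_n(A)}-\sqrt{P(A)}|\le s,\qquad|\sqrt{Q_n(A)}-\sqrt{Q(A)}|\le s,\qquad s=C\sqrt{\log(n/\delta)/n}.
\end{equation}
If $s\sqrt m\le1/4$, it follows that every cell satisfies
\begin{equation}\label{eq:cells}
\frac1{2m}\le Q(I)\le\frac2m,\qquad|\hat t^{1/2}-\bar t^{1/2}|\lesssim s\sqrt m .
\end{equation}
After rescaling $\varepsilon$, it suffices to prove an error of $O(\varepsilon)$ when $m\ge\varepsilon^{-\beta}$ and $ms^2\le\varepsilon^\nu$.

Let $R=\varepsilon^{-1/\alpha}$. The cells disjoint from $[-R,R]^d$ have total $Q$-mass $O(\varepsilon)$. At most $2dm/m_0$ cells cross its boundary, and they have total mass $O(1/m_0)$. Consider the cells inside it. Each of the $m_0^{j-1}$ boxes cut at stage $j$ yields intervals inside $[-R,R]$ of total length at most $2R$, and each interval is shared by $m_0^{d-j}$ cells. Hence the diameters of these cells satisfy $\sum_I\operatorname{diam}I\le2dRm/m_0$.

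On a cell, $p-\bar tq$ is Lipschitz and has integral zero. Thus $|\sqrt p-\sqrt{\bar tq}|^2\le|p-\bar tq|\lesssim\operatorname{diam}I$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{I\subset[-R,R]^d}\int_I|t^{1/2}-\bar t^{1/2}|\,dQ\lesssim\sum_{I\subset[-R,R]^d}\sqrt{|I|\,Q(I)\operatorname{diam}I}\lesssim\sqrt{R^{d+1}/m_0}\le\varepsilon .
\]
We conclude that
\begin{equation}\label{eq:disc}
\int|t^{1/2}-\bar t^{1/2}|\,dQ\lesssim\varepsilon .
\end{equation}
Each $\phi$ is a Lipschitz function of $\sqrt t$ on bounded intervals. So $\int\phi(\bar t)\,dQ$ is within $O(\varepsilon)$ of $D_\phi$ by \eqref{eq:disc}, and within $O(s\sqrt m)$ of $\widetilde D$ by \eqref{eq:cells}. This settles $\nu=2$.

For $\nu=1$, let $g$ equal $\phi$ on $[\varepsilon,\infty)$ and its tangent at $\varepsilon$ on $[0,\varepsilon]$. On bounded intervals we have $|g-\phi|\lesssim\varepsilon$, $|g'|\lesssim\log(1/\varepsilon)$ and $|g''(u)|\lesssim1/(u+\varepsilon)$. The function $\psi(u)=g(u)-ug'(u)$ has a bounded derivative. Expand $g(\hat t)$ about $\bar t$. By \eqref{eq:cells}, the remainder is $O((\hat t-\bar t)^2/(\bar t+\varepsilon))=O(\varepsilon)$. Hence
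\[
\widetilde D-D_\phi=\int g'(\bar t)\,d(P_n-P)+\int\psi(\bar t)\,d(Q_n-Q)+O(\varepsilon).
\]
The partition is independent of $P_n$, and $s\le\varepsilon^{3/2}$. By Hoeffding's inequality, the first integral is $O(s\log(1/\varepsilon))=O(\varepsilon)$ with probability $1-\delta/2$.

For the second, write $\psi(t)=\psi(0)+\int_0^L\psi'(u)1\{t>u\}\,du$. Then \eqref{eq:vc} gives $\int\psi(t)\,d(Q_n-Q)=O(s)$. On each cell, apply \eqref{eq:vc} to $I\cap\{t>u\}$ for $u\ge\bar t$, and to $I\cap\{t\le u\}$ for $u<\bar t$. Summing over cells by Cauchy--Schwarz gives
\[
\Big|\int(\psi(t)-\psi(\bar t))\,d(Q_n-Q)\Big|\lesssim\int_0^L\Big(s\sqrt{m\,Q\{|t-\bar t|\ge y\}}+ms^2\Big)dy .
\]
By \eqref{eq:disc}, $Q\{|t-\bar t|\ge y\}\lesssim\varepsilon/y$. The right side is therefore $O(s\sqrt{m\varepsilon}+ms^2)=O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
Let $k=n/m$. We have $m\ge2$, since otherwise $\widetilde D=0$. For KL, replace $\phi$ by $t\log t-t+1$, which changes neither $\widetilde D$ nor $D_\phi$.

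\emph{Samples per cell.} Take $P=Q$ and condition on the partition. Each count $N_I=nP_n(I)$ is binomial, and $\E|N_I-k|\gtrsim\sqrt k$. If $|\E N_I-k|\ge k/2$, this follows from Jensen's inequality. Otherwise it follows from the second and fourth central moments, which are of order $k$ and $k^2$. Hence $V=n^{-1}\sum_I|N_I-k|$ has mean at least a constant times $k^{-1/2}$. Its variance is at most $1/n$, by bounded differences. By the Paley--Zygmund inequality, $V\gtrsim k^{-1/2}$ with probability exceeding a small constant $\delta_0$. Now $\widetilde D\gtrsim V^2$ in all four cases, and $\widetilde D=V/2$ for TV. Thus $k\gtrsim1/\varepsilon$, and $k\gtrsim1/\varepsilon^2$ for TV.

\emph{Number of cells.} Let $A$ be a large constant, and put $\mu=A\varepsilon$, $R=\mu^{-1/\alpha}$, $\eta=\mu/R^d$ and $S=[3,3+R]^d$. Let $q=\eta(1-\operatorname{dist}(x,S))_+$, completed to a density by a multiple of $\zeta_1$. Let
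\[
p=q+\tfrac12\min\{1,L-1\}\,\eta\,\chi(x_2,\dots,x_d)\sin\big((x_1-3)/\eta\big).
\]
Here the sine is restricted to the largest whole number of periods in $[3,3+R]$, and $\chi$ is a bump on $[3,3+R]^{d-1}$ as in Section~\ref{sec:lower}, with $\chi=1$ if $d=1$. For small $\varepsilon$, both $(P,Q)$ and $(Q,Q)$ lie in $\cP$, and $D_\phi(P\|Q)\gtrsim A\varepsilon$. Implied constants in this step do not depend on $A$.

Suppose that $m_0\le\epsilon_A\varepsilon^{-\beta/d}$, where $\epsilon_A$ is small depending on $A$. Since $k\gtrsim1/\varepsilon$, we have $(\log n)/k\to0$ as $\varepsilon\to0$. So \eqref{eq:vc}, used with a fixed confidence level, shows that \eqref{eq:cells} holds for both pairs with probability $0.9$. Then at most $C(1+\mu m_0)$ slabs meet $S$. The integral of the sine over any interval is at most $2\eta$ in absolute value. Summing over the cells of each slab gives
\[
\sum_I|P(I)-Q(I)|\le C(1+\mu m_0)\eta^2R^{d-1}=C(1+\mu m_0)\mu^{2+(d+1)/\alpha}\le\varepsilon .
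\]
Given the partition, couple a sample from $P$ with a fresh sample from $Q$ so that their cell labels agree as often as possible. Mark quantities computed from the fresh sample by a prime. By Markov's inequality, $m^{-1}\sum_I|\hat t-\hat t'|\le10\varepsilon$ with conditional probability $0.9$. On bounded intervals $\phi(t)$ is comparable to $|t-1|$ or to $(t-1)^2$, so $\phi(t)\lesssim\phi(t')+|t-t'|$. The assumed guarantee for $(Q,Q)$ now gives $\widetilde D\lesssim\widetilde D'+\varepsilon\lesssim\varepsilon$ with probability at least $1/2$. For large $A$ this contradicts the guarantee for $(P,Q)$. Hence $m\gtrsim\varepsilon^{-\beta}$.

\emph{The Hellinger distance.} It remains to show $k\gtrsim\varepsilon^{-2}$ in this case. Let $\vartheta=1-1/L$ and $b=\epsilon^2/k$, with $\epsilon$ a small constant. Take
\[
q=(1-\vartheta)\zeta_1+\vartheta\zeta_2,\qquad p=(1-b\vartheta)\zeta_1+b\vartheta\zeta_2 .
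\]
Then $1-D_\phi/2\ge\sqrt{1-\vartheta}+\vartheta\sqrt b-b$, while $1-\widetilde D/2=\sum_I\sqrt{P_n(I)/m}$. By Cauchy--Schwarz, the slabs meeting $\{x_1>0\}$ contribute at most $(Q_n\{x_1>0\}+1/m_0)^{1/2}$ to this sum. The other cells contribute at most $\sum N_I/\sqrt{nm}$, which has mean at most $b\sqrt k$. So with probability at least $1/2$,
\[
\tfrac12(\widetilde D-D_\phi)\ge(\vartheta\epsilon-11\epsilon^2)k^{-1/2}-C(m_0^{-1}+n^{-1/2}).
\]
The last term is $o(\varepsilon)$ by the previous step. Taking $\epsilon=\vartheta/22$ gives $k\gtrsim\varepsilon^{-2}$.
\end{proof}

\begin{remark}
For TV and $\chi^2$, the number of cells printed in Theorem~1 of \citet{LM} has exponent $\max\{2d(d+1)/\alpha,2d\}$. When $\alpha>(d+1)/2$ this is less than $\beta$, so by (b) it is too small. The conditions imposed in their proof lead to the larger exponent $2d(d+1)(1+1/\alpha)$, which (a) reduces to $\beta$.
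\end{remark}

\section{Concluding Remarks}
For Lipschitz densities with power law tails and a bounded ratio, the minimax error is of order $r_n$, and a partition adapted to the level of the density attains it. The equal-count estimator loses a power of $\varepsilon$ for all four standard divergences. For KL and $\chi^2$ the loss in sample size is $\varepsilon^{-d}$, up to logarithms. Our estimator uses the constants of the class, and we have not addressed adaptation to them. We also leave open whether the logarithm in Theorem~\ref{thm:equal}(a) is needed for fixed $\delta$.

\end{document}
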